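\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title[Cumulants over all observation windows]{Sharp bounds for the cumulants of Rosenblatt and Hermite-type distributions over all observation windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-central limit law of Hermite rank $q\geq2$, for isotropic Gaussian fields on $\R^d$ with correlation exponent $0<\alpha<d/q$, depends on the shape of the observation window. For each $m\geq3$ with $qm$ even, we show that the $m$th cumulant of the standardized law ranges exactly over an open interval $(0,\kappa_m^*)$. The numbers $\kappa_m^*$ are the cumulants of a single law, attached to the sphere $\Sp$. No window attains them; in particular, the ball is not extremal. Convergence of one of these cumulants to its upper bound forces convergence to the spherical law. In the Rosenblatt case $q=2$, this law and its skewness are explicit, and the total variation distance to it is of the exact order of the gap in any one cumulant of order at least three.
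\end{abstract}

\maketitle

\noindent\textit{Keywords.} Conformal invariance; cumulants; long-range dependence; multiple Wiener-It\^o integrals; Riesz potential; Rosenblatt-type distribution.

\medskip
\noindent\textit{AMS subject classifications.} 60E15; 60G60; 60H05; 26D15.

\section{Introduction}

This paper studies how the shape of a set $D\subset\R^d$, $d\geq 1$, affects the limit, as $T\to\infty$, of the random integral
\begin{equation}\label{int}
\int_{TD}H_q(Y(x))\,dx .
\end{equation}
Here $H_q$ is the $q$th Hermite polynomial, and $Y$ is a standard homogeneous isotropic Gaussian field with correlation $\mathcal L(|x|)|x|^{-\alpha}$, where $\mathcal L$ is slowly varying. We assume throughout that
\begin{equation}\label{range}
q\geq2,\qquad 0<\alpha<d/q .
\end{equation}
A \emph{window} is a bounded measurable set of positive Lebesgue measure. Under regularity conditions on $Y$ and $D$, the integral (\ref{int}), divided by its standard deviation, converges in law to a multiple Wiener-It\^o integral $S_D$ (see \cite{DM}, \cite{Taqqu}, \cite{LO}). We work directly with $S_D$, which is defined for every window in (\ref{X}) below.

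For $q=2$, the law of $S_D$ is the standardized Rosenblatt-type distribution studied by Leonenko, Ruiz-Medina and Taqqu \cite{LRT}, whose examples include balls, rings and unions of balls. Their formula for the characteristic function gives the cumulants
\begin{equation}\label{ratio}
\kappa_m(S_D)=2^{m/2-1}(m-1)!\,\frac{\Tr(\mathcal K_\alpha^m)}{[\Tr(\mathcal K_\alpha^2)]^{m/2}},\qquad m\geq2,
\end{equation}
where $\mathcal K_\alpha$ is the operator on $L^2(D)$ with kernel $|x-y|^{-\alpha}$. The interval is treated in detail in \cite{VT}. More recently, cumulants have been expressed for product windows in \cite{LMNP}, and the skewness has been evaluated for power weights on an interval in \cite{Mol}. We ask instead how large the cumulants can be when $D$ is free. In this sense, which window makes the limit least Gaussian?

The ball is the natural guess. Rozenblum, Ruzhansky and Suragan \cite{RRS} proved that it maximizes each trace in (\ref{ratio}) among sets of given volume. For weights in place of sets, with a prescribed Lebesgue norm, the corresponding sharp inequalities are due to Lieb \cite{Lieb} for $m=2$, and to Beckner \cite{Beckner} and Morpurgo \cite{Morpurgo} for multiple integrals. These results do not bound (\ref{ratio}), since they estimate both the numerator and the denominator from above.

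We prove that no window is extremal. For all $m\geq3$ with $qm$ even, the values of $\kappa_m(S_D)$ fill the interval $(0,\kappa_m(S_*))$, where $S_*$ is obtained by replacing the indicator of $D$ by the weight $(1+|x|^2)^{-(d-q\alpha/2)}$. (When $qm$ is odd, the cumulant vanishes.) Stereographic projection turns this weight into the uniform measure on $\Sp$. For $d\geq2$, the bounds are approached by smooth star-shaped windows with many thin spikes. For example, if $q=2$, $d=3$ and $\alpha=1$, the skewness takes every value in $(0,4\sqrt2/\pi)$ and no other. The bound is about $1.80$, whereas the ball gives about $1.60$. For $q=2$ and every $m\geq3$ we also prove that
\begin{equation*}
c\,[\kappa_m(S_*)-\kappa_m(S_D)]\leq d_{TV}(S_D,S_*)\leq C\,[\kappa_m(S_*)-\kappa_m(S_D)],
\end{equation*}
uniformly in $D$. This is a counterpart, at the non-Gaussian end of the family, of the optimal fourth moment theorem of Nourdin and Peccati \cite{NP}.

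The proof uses both the spectral and the spatial form of the cumulants. In the first, replacing the Fourier transform of the weight by its modulus preserves the variance and cannot decrease the cumulants. This device, with the analysis of the phase in the case of equality, was used for ground states of differential equations in \cite{LS} and \cite{BLS}. The second form is conformally invariant. Playing a symmetrization against conformal invariance is an idea of Lieb \cite{Lieb} and of Carlen and Loss \cite{CL}, who used decreasing rearrangement; see \cite{FGWW} for a recent application to a quotient of two conformal energies. Our quantitative estimate follows the scheme of Bianchi and Egnell \cite{BE}.

The paper is organized as follows. Section \ref{s2} contains the two forms of the cumulants and their symmetries. In Section \ref{s3} we prove the sharp inequality for arbitrary signed weights. Section \ref{s4} applies it to windows, and Section \ref{s5} treats the Rosenblatt case. Appendices A--C contain the proofs of two lemmas and the evaluation of the skewness. The letters $c,C$ denote positive constants that may change from line to line and, unless otherwise indicated, depend only on $d,q,\alpha,m$.

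\section{The diagram formula and related results}\label{s2}

Write $\widehat f(\xi)=\int e^{\ii\xi\cdot x}f(x)\,dx$. For $0<\gamma<d$, the spectral density of $|x|^{-\gamma}$ is
\[
g_\gamma(\xi)=\frac{\Gamma((d-\gamma)/2)}{2^\gamma\pi^{d/2}\Gamma(\gamma/2)}\,|\xi|^{\gamma-d},
\]
and $g_\gamma*g_{\gamma'}=g_{\gamma+\gamma'}$ when $\gamma+\gamma'<d$ (see \cite{Stein}, Chapter V). Put
\[
\beta=d-q\alpha/2\in(d/2,d).
\]
Let $\cH$ be the Hilbert space of real tempered distributions $f$ such that $\widehat f$ is a function and $\|f\|^2=\int|\widehat f|^2g_{q\alpha}\,d\xi<\infty$. Its inner product is denoted by $\langle\cdot,\cdot\rangle$. By the Hardy-Littlewood-Sobolev inequality, $L^{d/\beta}(\R^d)$ is continuously embedded in $\cH$, and
\[
\|f\|^2=\iint\frac{f(x)f(y)}{|x-y|^{q\alpha}}\,dx\,dy,\qquad f\in L^{d/\beta}(\R^d).
\]
Smooth compactly supported functions are dense in $\cH$. With $Z$ a complex Gaussian white noise, define
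\begin{equation}\label{X}
X(f)=\frac1{\sqrt{q!}}\int_{\R^{qd}}^{\prime\prime}\widehat f(\lambda_1+\dots+\lambda_q)\prod_{j=1}^qg_\alpha^{1/2}(\lambda_j)Z(d\lambda_j),
\qquad S_D=\frac{X(1_D)}{\|1_D\|}.
\end{equation}
Then $X$ is linear and $\E X(f)^2=\|f\|^2$.

For $m\geq2$, let $\Lambda(f_1,\dots,f_m)$ be the joint cumulant of $X(f_1),\dots,X(f_m)$. The diagram formula (see \cite{PT}, Chapter 7) states that $\Lambda=\sum_Gw_GI_G$. The sum is over the connected multigraphs $G$ on $\{1,\dots,m\}$, without loops, in which every vertex has degree $q$. The constants $w_G$ are positive and invariant under relabelling, and
\begin{equation}\label{IG}
I_G(f_1,\dots,f_m)=\int\prod_{i=1}^m\widehat f_i(\xi_i)\prod_{e}g_\alpha(\lambda_e)\,d\lambda_e .
\end{equation}
Here the edges $e$ are oriented arbitrarily, and $\xi_i$ is the sum of the $\lambda_e$ leaving $i$ minus the sum of those entering $i$. Each $\lambda_e$ occurs at exactly two vertices. Repeated use of the Cauchy-Schwarz inequality therefore shows that (\ref{IG}) converges absolutely, and that $|I_G|\leq\prod_i\|f_i\|$.

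Such graphs exist exactly when $qm$ is even. For $m\geq3$, one can take a cycle with edge multiplicities $q/2$ if $q$ is even, or alternately $1$ and $q-1$ if $m$ is even.

\begin{lemma}\label{forms}
Let $qm$ be even and $\Sigma=\{\xi\in(\R^d)^m:\xi_1+\dots+\xi_m=0\}$.
\begin{itemize}
\item[(i)] There is a permutation invariant positive measure $\nu$ on $\Sigma$, with the same null sets as Lebesgue measure, such that
\begin{equation}\label{spec}
\Lambda(f_1,\dots,f_m)=\int_\Sigma\widehat f_1(\xi_1)\cdots\widehat f_m(\xi_m)\,\nu(d\xi),\qquad f_i\in\cH .
\end{equation}
\item[(ii)] For real $f\in L^1\cap L^\infty$,
\begin{equation}\label{space}
I_G(f,\dots,f)=\int\prod_{e=\{i,j\}}|x_i-x_j|^{-\alpha}\prod_{i=1}^mf(x_i)\,dx_i .
\end{equation}
\end{itemize}
Both integrals converge absolutely.
\end{lemma}

\begin{proof}
(i) Since $G$ is connected, the linear map $(\lambda_e)\mapsto(\xi_i)$ is onto $\Sigma$. The image of $\prod_e g_\alpha(\lambda_e)d\lambda_e$ thus has the same null sets as Lebesgue measure. Let $\nu$ be the sum of these images with weights $w_G$.

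(ii) The bounded kernels $\Gamma(\alpha/2)^{-1}\int_0^nt^{\alpha/2-1}e^{-t|x|^2}dt$ increase to $|x|^{-\alpha}$, and their integrable spectral densities increase to $g_\alpha$. For these kernels the identity follows from Fubini's theorem. Let $n\to\infty$, first for $|f|$, which gives absolute convergence, and then for $f$.
\end{proof}

We next describe the symmetries. For $a\in\R^d$ and $t>0$, put
\[
\pi_{a,t}f(x)=t^{-\beta}f((x-a)/t).
\]
Let $J(x)=2/(1+|x|^2)$, and let $\omega(x)=(J(x)x,J(x)-1)\in\Sp$ be the inverse stereographic projection. It satisfies
\begin{equation}\label{stereo}
|\omega(x)-\omega(y)|^2=J(x)J(y)|x-y|^2,\qquad d\omega=J(x)^d\,dx .
\end{equation}
For real $F\in C(\Sp)$, put $UF=J^\beta\,F\circ\omega\in L^1\cap L^\infty$. Let $\cH_l$ be the image under $U$ of the spherical harmonics of degree $l$. Finally, set
\[
\rho=J^\beta/\|J^\beta\|,\qquad \cM=\{\pi_{a,t}\rho:a\in\R^d,\ t>0\},
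\]
\[
S_*=X(\rho),\qquad \kappa_m^*=\kappa_m(S_*).
\]
Since $\rho$ is an integrable mixture of centered Gaussian functions, $\widehat\rho$ is continuous and strictly positive.

\begin{lemma}\label{sym}
\begin{itemize}
\item[(i)] The maps $\pi_{a,t}$ preserve $\|f\|$ and the law of $X(f)$.
\item[(ii)] The formula $R(UF)=U(F\circ R^{-1})$ defines an action of $O(d+1)$ on $\cH$ by isometries, which preserves all cumulants of $X(f)$. The space $\cH$ is the orthogonal sum of the $\cH_l$, $l\geq0$.
\item[(iii)] The set $\cM$ is $O(d+1)$-invariant, and its tangent space at $\rho$ is $\cH_1$. For every $f\in\cH$, the function $|\langle f,\cdot\rangle|$ attains its maximum on $\cM$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The kernel in (\ref{X}) for $\pi_{a,t}f$ is obtained from that for $f$ by applying, in each variable, the unitary map $v\mapsto t^{d/2}e^{\ii a\cdot\lambda}v(t\lambda)$. This map preserves the law of the white noise.

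(ii) Every vertex has degree $q$, and $\beta+q\alpha/2=d$. Hence (\ref{space}) and (\ref{stereo}) give
\begin{equation}\label{sphere}
I_G(UF,\dots,UF)=\int_{(\Sp)^m}\prod_{e=\{i,j\}}|\omega_i-\omega_j|^{-\alpha}\prod_{i=1}^mF(\omega_i)\,d\omega_i ,
\end{equation}
which is $O(d+1)$-invariant. The case $m=2$ is the squared norm. The map $U:C(\Sp)\to\cH$ is bounded and has dense range, so the action and the invariance extend to $\cH$, and the $\cH_l$ span a dense subspace. They are orthogonal because they carry inequivalent irreducible representations.

(iii) Direct substitution gives
\[
\pi_{a,t}J^\beta=U\Big[\big(\sqrt{1+|p|^2}-p\cdot\omega\big)^{-\beta}\Big],\qquad
p=\Big(\frac at,\frac{1-t^2-|a|^2}{2t}\Big),
\]
and $(a,t)\mapsto p$ is a diffeomorphism onto $\R^{d+1}$. This proves the invariance, and differentiation at $p=0$ gives the tangent space. Moreover, $\pi_{a,t}\rho\to0$ weakly as $(a,t)$ leaves compact sets. Indeed, if $t\to0$ or $t\to\infty$, the mass of $|\widehat{\pi_{a,t}\rho}|^2g_{q\alpha}$ leaves every annulus; otherwise the Riemann-Lebesgue lemma applies. The last assertion follows.
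\end{proof}

\begin{definition}
For a unit vector $f\in\cH$, let $\delta(f)$ be its distance to $\cM\cup(-\cM)$. We say that $f$ is \emph{centered} if $\langle f,\rho\rangle\geq|\langle f,\sigma\rangle|$ for all $\sigma\in\cM$.
\end{definition}

By Lemma \ref{sym}(iii), every unit vector becomes centered after applying one of the maps $\pm\pi_{a,t}$, which preserve $\delta$. For a non-negative function the sign is $+$. If $f$ is centered, then so is $Rf$ for every $R\in O(d+1)$, and $f\perp\cH_1$. In that case $\delta(f)=\|f-\rho\|$ and
\begin{equation}\label{dec}
f=\sqrt{1-\|h\|^2}\,\rho+h,\qquad h\in\bigoplus_{l\geq2}\cH_l,\qquad \|h\|^2\leq\delta(f)^2\leq2\|h\|^2 .
\end{equation}

Fix a real even Schwartz function $\varphi$ such that $\widehat\varphi$ has compact support and equals $1$ on $\{|\xi|\leq4\}$. The distributional pairing $(f,\varphi)$ is a bounded functional on $\cH$. Put $N(f)=\sup_{a,t}|(\pi_{a,t}f,\varphi)|$. The next lemma plays the role of the Brezis-Lieb lemma and of the refined Sobolev inequality (see \cite{Gerard}) in the usual compactness argument.

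\begin{lemma}\label{comp}
Let $m\geq3$, and let $(f_n)$ be bounded in $\cH$.
\begin{itemize}
\item[(i)] If $f_n\to0$ weakly and $f\in\cH$, then $\Lambda(f,\dots,f,f_n,\dots,f_n)\to0$, provided that both $f$ and $f_n$ occur among the arguments.
\item[(ii)] If $N(f_n)\to0$, then $\kappa_m(X(f_n))\to0$.
\end{itemize}
\end{lemma}

The proof is in Appendix A.

\section{The sharp inequality for the cumulants of $X(f)$}\label{s3}

In this section the weight is an arbitrary element of $\cH$.

\begin{theorem}\label{main}
Assume (\ref{range}), and let $m\geq3$ with $qm$ even.
\begin{itemize}
\item[(i)] For every $f\in\cH$,
\begin{equation}\label{sharp}
|\kappa_m(X(f))|\leq\kappa_m^*\,\|f\|^m .
\end{equation}
Equality holds if and only if $f$ is a constant multiple of $(t^2+|x-a|^2)^{-\beta}$, for some $a\in\R^d$ and $t>0$.
\item[(ii)] If $\|f\|=1$, then
\begin{equation}\label{stab}
c\,\delta(f)^2\leq\kappa_m^*-|\kappa_m(X(f))|\leq C\,\delta(f)^2 .
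\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Write $K(f)=\Lambda(f,\dots,f)$ and $M=\sup_{\|f\|=1}|K(f)|$. By Lemma \ref{forms}, $0<K(\rho)\leq M<\infty$. We first prove (i).

\smallskip
\emph{Step 1: maximizing sequences converge up to symmetries.} Let $\|f_n\|=1$ and $|K(f_n)|\to M$. By Lemma \ref{comp}(ii), $\liminf N(f_n)>0$. After applying suitable maps $\pi_{a_n,t_n}$ and passing to a subsequence, we may assume that $f_n$ converges weakly to some $f\neq0$. Put $s=\|f\|^2$, so that $\|f_n-f\|^2\to1-s$. By Lemma \ref{comp}(i), $K(f_n)=K(f)+K(f_n-f)+o(1)$. Hence
\[
M\leq M\big(s^{m/2}+(1-s)^{m/2}\big).
\]
Since $m>2$ and $s>0$, we get $s=1$. Thus $f_n\to f$ in norm, and $f$ is a maximizer.

\smallskip
\emph{Step 2: the phase of a maximizer is linear.} Let $f$ be any maximizer. Define the unit vector $f^\sharp\in\cH$ by $\widehat{f^\sharp}=|\widehat f|$. By (\ref{spec}),
\begin{equation}\label{mod}
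M=|K(f)|\leq K(f^\sharp)\leq M .
\end{equation}
Thus $f^\sharp$ is a maximizer, and satisfies the Euler-Lagrange equation
\begin{equation}\label{EL}
\Lambda(f^\sharp,\dots,f^\sharp,h)=M\langle f^\sharp,h\rangle,\qquad h\in\cH .
\end{equation}

We claim that the symmetric set $E=\{\widehat f\neq0\}$ has null complement. Take $\widehat h=e^{-|\xi|^2}1_{E^c}$ in (\ref{EL}). The right-hand side vanishes, so $(E^{m-1}\times E^c)\cap\Sigma$ is null. Consequently, if $m-1$ non-negative integrable functions vanish almost everywhere off $E$, so does their convolution. Let $u$ be the indicator of a bounded symmetric subset of $E$ of positive measure. By induction, $u^{*n}$ vanishes almost everywhere off $E$ for all $n=1+k(m-2)$, $k\geq0$. On the other hand, $u*u$ is positive near the origin, so $u^{*n}$ is positive on any given ball when $n$ is large. This proves the claim.

Put $\chi=\widehat f/|\widehat f|$, so that $\chi(-\xi)=\overline{\chi(\xi)}$, and let $\varsigma$ be the sign of $K(f)$. Equality in (\ref{mod}) means that $\prod_i\chi(\xi_i)=\varsigma$ almost everywhere on $\Sigma$, that is,
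\begin{equation}\label{char}
\chi(\xi_1)\cdots\chi(\xi_{m-1})=\varsigma\,\chi(\xi_1+\dots+\xi_{m-1})\quad\text{a.e.}
\end{equation}
Integrate against $v(\xi_2)\cdots v(\xi_{m-1})$, where $v$ is a test function with $\int\chi v\neq0$. This shows that $\chi$ has a continuous version, for which (\ref{char}) holds everywhere. Then $\chi(0)=\pm1$ and $\varsigma=\chi(0)^{m-2}$. Setting all but two variables equal to zero shows that $\chi/\chi(0)$ is a character. Hence, for some $a\in\R^d$,
\begin{equation}\label{phase}
\widehat f(\xi)=\pm e^{\ii a\cdot\xi}|\widehat f(\xi)| .
\end{equation}

\smallskip
\emph{Step 3: identification of the maximizers.} Let $f$ be a centered maximizer. With $a$ as in (\ref{phase}),
\[
\int|\widehat f|\,\widehat\rho\,g_{q\alpha}\,d\xi=|\langle f,\pi_{a,1}\rho\rangle|\leq\langle f,\rho\rangle=\pm\int\cos(a\cdot\xi)\,|\widehat f|\,\widehat\rho\,g_{q\alpha}\,d\xi .
\]
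Since $\widehat\rho>0$, the sign is $+$ and $a=0$. In particular, $f$ is even.

For $e\in\Sp$, let $Q_e\in O(d+1)$ fix $e$ and act as $-I$ on $e^\perp$. The map $x\mapsto-x$ corresponds to $Q_{\omega(0)}$. Every $Rf$, $R\in O(d+1)$, is also a centered maximizer, and so is even. Therefore $Q_ef=f$ for every $e$. The product $Q_eQ_{e'}$ equals the product of the reflections in $e^\perp$ and $(e')^\perp$, and such products generate $SO(d+1)$. Thus each component of $f$ in $\bigoplus\cH_l$ is $SO(d+1)$-invariant, which forces $f\in\cH_0$. Hence $f=\rho$ and $M=\kappa_m^*$. This proves (i), and we turn to (ii).

\smallskip
\emph{Step 4: the second variation.} Define a bounded self-adjoint operator $B$ by
\[
\langle Bh,h'\rangle=(m-1)\Lambda(h,h',\rho,\dots,\rho).
\]
It commutes with $O(d+1)$, so by Schur's lemma it acts on $\cH_l$ as a scalar $b_l$. Lemma \ref{comp}(i), applied to an orthonormal sequence, gives $b_l\to0$. We show that $b_l<M$ for $l\geq2$.

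The function $h=U[\operatorname{Im}(\omega_{d+1}+\ii\omega_1)^l]\in\cH_l$ is non-zero, odd and integrable. Hence $\widehat h=\ii\theta\widehat\rho$, with $\theta$ real, odd and continuous. Let $\nu_\rho(d\xi)=\prod_i\widehat\rho(\xi_i)\,\nu(d\xi)$. Apply (\ref{EL}) at $\rho$ to the test vector with Fourier transform $\min(\theta^2,n)\widehat\rho$, and let $n\to\infty$. This gives $\int\theta(\xi_1)^2d\nu_\rho=M\|h\|^2$. Also, by (\ref{spec}), $(m-1)\int\theta(\xi_1)\theta(\xi_2)d\nu_\rho=-b_l\|h\|^2$. Therefore
\begin{equation*}
m(M-b_l)\|h\|^2=\int_\Sigma\big(\theta(\xi_1)+\dots+\theta(\xi_m)\big)^2\,\nu_\rho(d\xi).
\end{equation*}
If this integral vanished, $\sum_i\theta(\xi_i)$ would vanish on $\Sigma$, and $\theta$ would be additive, hence linear. Then $h$ would be a directional derivative of $\rho$, and would belong to $\cH_1$. This is impossible for $l\geq2$. Since $b_l\to0$, we conclude that $\sup_{l\geq2}b_l<M$.

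\smallskip
\emph{Step 5: conclusion.} We may assume that $f$ is centered. Insert (\ref{dec}) in $K$. The term linear in $h$ vanishes by (\ref{EL}), and so
\[
K(f)=M-\frac m2\big(M\|h\|^2-\langle Bh,h\rangle\big)+O(\|h\|^3).
\]
By Step 4, this proves (\ref{stab}) for $\delta(f)\leq\delta_0$, with some $\delta_0>0$. For $\delta(f)\geq\delta_0$, the difference $M-|K(f)|$ is at most $M$, and is bounded away from zero by Steps 1 and 3. Since $\delta(f)^2\leq2$, (\ref{stab}) follows.
\end{proof}

\begin{remark}
By Lieb's theorem \cite{Lieb}, $\rho$ maximizes $\|f\|/\|f\|_{L^{d/\beta}}$. Thus (\ref{sharp}) implies the sharp bound for $\kappa_m(X(f))$ in terms of $\|f\|_{L^{d/\beta}}$. For these multiple integrals, it strengthens the inequalities of \cite{Beckner} and \cite{Morpurgo}.
\end{remark}

\section{The range of the cumulants over all windows}\label{s4}

For $d\geq2$, let $\mathcal D$ be the class of star-shaped domains $\{se:|e|=1,\ 0\leq s<r(e)\}$ with $r$ smooth and positive. For $d=1$, let $\mathcal D$ be the class of non-empty finite unions of bounded open intervals.

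\begin{lemma}\label{hom}
For $s>\beta/2$, the function $u_s(x)=(1+|x|^2)^{-s}$ is a limit in $\cH$ of indicators of sets in $\mathcal D$.
\end{lemma}

The sets are constructed in Appendix B. Below, $W_2$ denotes the quadratic Wasserstein distance between laws.

\begin{theorem}\label{win}
Assume (\ref{range}), and let $m\geq3$ with $qm$ even.
\begin{itemize}
\item[(i)] For every window $D$, $0<\kappa_m(S_D)<\kappa_m^*$ and $\E S_D^m<\E S_*^m$.
\item[(ii)] There is a sequence $D_n\in\mathcal D$ such that $S_{D_n}\to S_*$ in mean square, with convergence of all moments.
\item[(iii)] Every number in $(0,\kappa_m^*)$ equals $\kappa_m(S_D)$ for some $D\in\mathcal D$.
\item[(iv)] For every window $D$, $W_2(S_D,S_*)^2\leq C\,[\kappa_m^*-\kappa_m(S_D)]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Positivity follows from (\ref{space}). The strict upper bound follows from Theorem \ref{main}(i), since an indicator is not among the cases of equality. The $m$th moment is $\kappa_m$ plus a polynomial with non-negative coefficients in the lower cumulants, and $0\leq\kappa_j(S_D)\leq\kappa_j^*$ for every $j$.

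(ii) Apply Lemma \ref{hom} with $s=\beta$. The cumulants of $X(f)$ are continuous on $\cH$.

(iii) We have $u_s(x)\leq|x|^{-\beta}$, and so
\[
N(u_s)\leq\sup_a\int|\varphi(x)|\,|x-a|^{-\beta}dx<\infty,
\]
uniformly in $s$. Integrating over pairs of points in the same dyadic annulus gives, for $s\leq\beta$,
\[
\|u_s\|^2\geq c\sum_{j\geq0}2^{j(2\beta-4s)},
\]
which tends to infinity as $s\downarrow\beta/2$. By Lemmas \ref{comp}(ii) and \ref{hom}, the infimum of $\kappa_m(S_D)$ over $\mathcal D$ is zero. By (i) and (ii), the supremum is $\kappa_m^*$.

Any two sets in $\mathcal D$ are joined by a path in $\mathcal D$ along which $1_D$ is continuous in $L^{d/\beta}$. For $d\geq2$, interpolate the functions $r$ linearly. For $d=1$, enlarge both sets to a common interval. The intermediate value theorem completes the proof.

(iv) Choose $a,t$ so that $f=\pi_{a,t}1_D/\|1_D\|$ is centered. Then $X(f)$ has the law of $S_D$, and $\E(X(f)-S_*)^2=\delta(f)^2$. Apply (\ref{stab}).
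\end{proof}

\begin{remark}
The supremum over convex windows is strictly smaller than $\kappa_m^*$. Otherwise, by (\ref{stab}), $\rho$ would be a limit in $\cH$ of positive multiples of indicators of convex sets. Convolutions of such indicators with a Gaussian density are log-concave. Passing to the limit, and then letting the variance tend to zero, we would find that $\rho$ is log-concave, which it is not.
\end{remark}

\section{Properties of the extremal Rosenblatt-type distribution}\label{s5}

In this section $q=2$. Let $A(f)$ be the self-adjoint operator on $L^2(\R^d)$ with kernel $g_\alpha^{1/2}(\xi)\widehat f(\xi-\eta)g_\alpha^{1/2}(\eta)$. Its Hilbert-Schmidt norm is $\|f\|$. If $\lambda_k$ are its eigenvalues and $\varepsilon_k$ are independent standard normal variables, the usual expansion of a double integral (see \cite{DM}, \cite{LRT}) reads
\begin{equation}\label{chi}
X(f)\overset{d}{=}\frac1{\sqrt2}\sum_k\lambda_k(\varepsilon_k^2-1).
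\end{equation}
Hence $\kappa_j(X(f))=2^{j/2-1}(j-1)!\,c_j(f)$ for $j\geq2$, where $c_j(f)=\Tr A(f)^j$. This trace equals $I_G(f,\dots,f)$ for the cycle $G$ of length $j$.

\begin{theorem}\label{ros}
Let $q=2$ and $0<\alpha<d/2$.
\begin{itemize}
\item[(i)] Let $n_l$ be the dimension of the space of spherical harmonics of degree $l$ on $\Sp$. With independent chi-squared variables $\chi^2_{n_l}$,
\[
S_*\overset{d}{=}\frac{\sum_{l\geq0}\mu_l(\chi^2_{n_l}-n_l)}{\big(2\sum_{l\geq0}n_l\mu_l^2\big)^{1/2}},\qquad
\mu_l=\frac{\Gamma(l+\alpha/2)}{\Gamma(l+d-\alpha/2)} .
\]
\item[(ii)] The supremum of the skewness over all windows is
\begin{equation}\label{skew}
\kappa_3^*=\frac{\sqrt{8\,\Gamma(d)}\;\Gamma(d-\frac{3\alpha}2)\,\Gamma(\frac{d-\alpha}2)^3}{\big[\Gamma(\frac d2)\,\Gamma(d-\alpha)\,\Gamma(\frac d2-\alpha)\big]^{3/2}} .
\end{equation}
\item[(iii)] For every $t>0$, $\sup_D\E e^{tS_D}=\E e^{tS_*}\in(0,\infty]$.
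\item[(iv)] For every $m\geq3$ and every window $D$,
\[
c\,[\kappa_m^*-\kappa_m(S_D)]\leq d_{TV}(S_D,S_*)\leq C\,[\kappa_m^*-\kappa_m(S_D)] .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) By (\ref{sphere}), $c_j(J^\beta)$ is the trace of the $j$th power of the Hilbert-Schmidt operator on $L^2(\Sp)$ with kernel $|\omega-\omega'|^{-\alpha}$. By the Funk-Hecke formula, its eigenvalue on harmonics of degree $l$ is a fixed positive multiple of $\mu_l$ (see \cite{FL}). The traces for $j\geq2$ determine the non-zero eigenvalues, so (\ref{chi}) gives the result.

(ii) This follows from Theorem \ref{win} and the computation in Appendix C.

(iii) For $S_D$ and $S_*$ the eigenvalues in (\ref{chi}) are non-negative. Thus $\log\E e^{tS}=\sum_{j\geq2}\kappa_j(S)t^j/j!$ for both variables, whether or not the sum is finite. The upper bound follows from Theorem \ref{win}(i). Its sharpness follows from Theorem \ref{win}(ii) and Fatou's lemma.

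(iv) By (\ref{stab}) and Lemma \ref{sym}(i), it suffices to prove that
\begin{equation}\label{tv}
c\,\delta^2\leq d_{TV}(X(f),S_*)\leq C\,\delta^2
\end{equation}
for centered $f$, where $\delta=\|f-\rho\|$.

Let $\Phi$ be an $O(d+1)$-invariant $C^2$ function on $\cH$ whose first two derivatives have norm at most $b$ on the unit ball. Its differential at $\rho$ is an invariant functional, and so vanishes on $\rho^\perp$. Since $\langle f-\rho,\rho\rangle=-\delta^2/2$, Taylor's formula gives
\begin{equation}\label{taylor}
|\Phi(f)-\Phi(\rho)|\leq b\,\delta^2 .
\end{equation}

Write the characteristic function of $X(f)$ as $\psi_f=e^{L_f}$, with $L_f(0)=0$. From (\ref{chi}),
\[
|\psi_f(z)|=\prod_k(1+2z^2\lambda_k^2)^{-1/4},\qquad
L_f'(z)=-z\Tr\big[A(f)^2(I-\ii\sqrt2\,zA(f))^{-1}\big].
\]
For real $z$ the inverse has norm at most one. Hence $|L_f'(z)|\leq|z|$, and the first two derivatives of the trace with respect to $f$ are bounded by $C(1+z^2)$ on the unit ball. The trace is $O(d+1)$-invariant, since it is determined by the $c_j(f)$. By (\ref{taylor}) and integration in $z$,
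\[
|L_f(z)-L_\rho(z)|+|L_f'(z)-L_\rho'(z)|\leq C(1+|z|)^4\delta^2 .
\]
By (i), $A(\rho)$ has infinite rank. So, for $\delta$ below a fixed $\delta_0>0$, the twelve largest singular values of $A(f)$ are bounded away from zero, and $|\psi_f(z)|\leq C(1+|z|)^{-6}$. Using $|e^u-e^v|\leq|u-v|\max(|e^u|,|e^v|)$, we obtain
\[
|\psi_f(z)-\psi_\rho(z)|+|\psi_f'(z)-\psi_\rho'(z)|\leq C(1+|z|)^{-1}\delta^2 .
\]
By Plancherel's theorem, the densities satisfy $\int(1+x^2)(p_f-p_\rho)^2dx\leq C\delta^4$. The Cauchy-Schwarz inequality now gives the upper bound in (\ref{tv}). For $\delta\geq\delta_0$ that bound is trivial.

For the lower bound, note that $c_2(f)=c_2(\rho)=1$. Thus, for $|z|<1/\sqrt2$,
\[
L_f(z)-L_\rho(z)=\sum_{j\geq3}\frac{(\ii\sqrt2\,z)^j}{2j}\,[c_j(f)-c_j(\rho)] .
\]
By (\ref{taylor}), $|c_j(f)-c_j(\rho)|\leq j^2\delta^2$. By (\ref{stab}) with $m=3$, $c_3(\rho)-c_3(f)\geq c\delta^2$. The term $j=3$ therefore dominates at a small $z_0>0$ that does not depend on $f$, and we can arrange that $c\delta^2\leq|L_f(z_0)-L_\rho(z_0)|\leq1/2$. Consequently,
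\[
2\,d_{TV}(X(f),S_*)\geq|\psi_\rho(z_0)|\,\big|e^{L_f(z_0)-L_\rho(z_0)}-1\big|\geq c\,\delta^2 . \qedhere
\]
\end{proof}

\begin{remark}
The law in Theorem \ref{ros}(i) is the Rosenblatt-type distribution of the hypersurface $\Sp\subset\R^{d+1}$. Limits of this kind, for fields observed on growing hypersurfaces, are studied in \cite{OV}. By Theorem \ref{win}(i), no window in $\R^d$ produces this law.
\end{remark}

\subsubsection*{Example}
Let $d=3$ and $\alpha=1$. Then $n_l=(l+1)^2$ and $\mu_l=4/((2l+1)(2l+3))$, and (\ref{skew}) gives $\kappa_3^*=4\sqrt2/\pi\approx1.80$. On the unit ball, $\mathcal K_1/4\pi$ has eigenvalues $j_{l-1/2,k}^{-2}$ with multiplicities $2l+1$, where $j_{\nu,k}$ are the positive zeros of the Bessel function of order $\nu$ (see \cite{KS}). Rayleigh's sums (\cite{Watson}, Section 15.51) show that the traces of its square and cube are
\[
\sum_{n=1,3,\dots}\frac1{2n(n+2)}=\frac14,\qquad
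\sum_{n=1,3,\dots}\frac1{n^2(n+2)(n+4)}=\frac{\pi^2}{64}-\frac1{12}.
\]
By (\ref{ratio}), the skewness for the ball is $\sqrt2\,(\pi^2/4-4/3)\approx1.60$.

\section{Appendices}

\section*{Appendix A}
\subsection*{Proof of Lemma \ref{comp}}

For $1\leq r\leq q-1$, let $A_r(f)$ be the operator on $L^2(\R^d)$ with kernel
\[
g_{r\alpha}^{1/2}(\xi)\,\widehat f(\xi-\eta)\,g_{(q-r)\alpha}^{1/2}(\eta).
\]
Then $\|A_r(f)\|_{HS}=\|f\|$ and $A_r(f)^*=A_{q-r}(f)$.

Suppose that the vertices $i,j$ of $G$ are joined by exactly $r\geq1$ edges. Since $G$ is connected and $m\geq3$, we have $r\leq q-1$. Integrate first over these $r$ variables in (\ref{IG}). The factors at $i$ and $j$ become
\[
\int\widehat f_i(\eta-\xi)\,g_{r\alpha}(\xi)\,\widehat f_j(\xi-\eta')\,d\xi,
\]
where $\eta$ and $\eta'$ are signed sums of the other $q-r$ variables at $i$ and at $j$. The Cauchy-Schwarz inequality in the remaining variables gives
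\begin{equation}\label{contr}
|I_G(f_1,\dots,f_m)|\leq\|A_{q-r}(f_i)A_r(f_j)\|_{HS}\prod_{k\neq i,j}\|f_k\| .
\end{equation}
We also use the elementary bound
\begin{equation}\label{loc}
\int_{|\zeta|\leq R}|\widehat f(\zeta)|^2d\zeta\leq CR^{d-q\alpha}\|f\|^2 .
\end{equation}

(i) In each graph, some vertex carrying $f_n$ is adjacent to one carrying $f$. Since $A_r(f)$ is Hilbert-Schmidt, by (\ref{contr}) it suffices to show that $A_r(f_n)\to0$ strongly for each $r$. These operators are uniformly bounded. We may therefore consider only those $v\in L^2$ for which $w=g_{(q-r)\alpha}^{1/2}v$ is bounded with compact support.

We have $A_r(f_n)v=g_{r\alpha}^{1/2}\,(\widehat f_n*w)$. By (\ref{loc}) and weak convergence, $\widehat f_n*w$ tends to zero pointwise and is uniformly bounded on each ball. As $g_{r\alpha}$ is locally integrable, $A_r(f_n)v\to0$ in $L^2$ of each ball. For large $R$, with $C_w$ depending on $w$,
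\[
\int_{|\xi|>R}g_{r\alpha}|\widehat f_n*w|^2d\xi\leq C_w\int_{|\zeta|>R/2}g_{r\alpha}|\widehat f_n|^2d\zeta\leq C_wR^{-(q-r)\alpha}\|f_n\|^2 .
\]
This proves (i).

(ii) Let $P_j$ be multiplication by the indicator of $\{2^j\leq|\xi|<2^{j+1}\}$, $j\in\mathbb Z$. For $k\leq j$, the kernel of $P_jA_r(f)P_k$ involves $\widehat f(\zeta)$ only for $|\zeta|\leq2^{j+2}$. By (\ref{loc}),
\[
\|P_jA_r(f)P_k\|_{HS}^2\leq C\,2^{j(r\alpha-d)}\,2^{k(q-r)\alpha}\,2^{j(d-q\alpha)}\|f\|^2\leq C\,2^{-(j-k)\alpha}\|f\|^2 .
\]
In the same block we may replace $f$ by $f*\varphi_j$, where $\varphi_j(x)=2^{jd}\varphi(2^jx)$. By the definition of $N$, $\|f*\varphi_j\|_\infty\leq2^{j\beta}N(f)$. Plancherel's theorem then bounds the operator norm:
\[
\|P_jA_r(f)P_k\|_{op}\leq C\,2^{j(r\alpha-d)/2}\,2^{k((q-r)\alpha-d)/2}\,2^{j\beta}N(f)\leq C\,2^{(j-k)d/2}N(f).
\]
The blocks with $k>j$ are treated by taking adjoints. For fixed $j-k$, the blocks have mutually orthogonal domains and ranges. Hence
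\[
\|A_r(f)\|_{op}\leq C\sum_{i\geq0}\min\big(2^{-i\alpha/2}\|f\|,\ 2^{id/2}N(f)\big).
\]
By dominated convergence, $\|A_r(f_n)\|_{op}\to0$, and (ii) follows from (\ref{contr}). \qed

\section*{Appendix B}
\subsection*{Proof of Lemma \ref{hom}}

Let $\tau$ be a trigonometric polynomial of period one with values in $(0,1)$. Put $\phi(x)=x_1/|x|$ if $d\geq2$, with $\phi(0)=0$, and $\phi(x)=x$ if $d=1$. Define
\[
D_n=\{x:u_s(x)>\tau(n\phi(x))\}.
\]
These sets lie in a fixed ball $\mathcal B$, and belong to $\mathcal D$. For $d\geq2$, the radial function is $r(e)=(\tau(ne_1)^{-1/s}-1)^{1/2}$. For $d=1$, the number of components is finite by analyticity.

The image under $\phi$ of an absolutely continuous measure is absolutely continuous. Hence $\int_{\mathcal B}v(x)e^{2\pi\ii jn\phi(x)}dx\to0$ as $n\to\infty$, for bounded $v$ and integers $j\neq0$. It follows that the image of Lebesgue measure on $\mathcal B$ under $x\mapsto(x,n\phi(x)\bmod1)$ converges weakly to Lebesgue measure on $\mathcal B\times(\R/\mathbb Z)$. The set $\{(x,y):u_s(x)>\tau(y)\}$ has null boundary. Therefore
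\[
1_{D_n}\longrightarrow V_\tau\circ u_s\quad\text{weakly in }L^2(\mathcal B),\qquad V_\tau(b)=|\{y\in[0,1]:\tau(y)<b\}| .
\]
The kernel $|x-y|^{-q\alpha}$ defines a compact operator on $L^2(\mathcal B)$, so this convergence holds in the norm of $\cH$.

Now let $\tau_0(y)=2\operatorname{dist}(y,\mathbb Z)$. For $k\geq4$, choose a trigonometric polynomial $\tau_k$ within uniform distance $1/(2k)$ of $1/k+(1-2/k)\tau_0$. It takes values in $(0,1)$, and $\tau_k\geq\tau_0/2$. Thus $V_{\tau_k}(b)\to b$ and $V_{\tau_k}(b)\leq2b$ for $0\leq b\leq1$. Since $s>\beta/2$, we have $u_s\in L^{d/\beta}$. By dominated convergence, $V_{\tau_k}\circ u_s\to u_s$ in $L^{d/\beta}$, and hence in $\cH$. \qed

\section*{Appendix C}
\subsection*{Evaluation of the extremal skewness}

Let $q=2$, so that $\beta=d-\alpha$. The triple integral below is a known Selberg-type integral (see \cite{Beckner}, \cite{GM}); we include its short evaluation. In (\ref{sphere}), fix one point at the south pole, whose squared distance to $\omega(x)$ is $2J(x)$. By (\ref{stereo}),
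\[
c_2(J^\beta)=\frac{|\Sp|}{2^{\alpha}}\int J^{\beta}dx,\qquad
c_3(J^\beta)=\frac{|\Sp|}{2^{\alpha}}\iint\frac{J(x)^\beta J(y)^\beta}{|x-y|^\alpha}\,dx\,dy ,
\]
where $|\Sp|=2^d\pi^{d/2}\Gamma(d/2)/\Gamma(d)$. Insert
\[
J(x)^\beta=\frac{2^\beta}{\Gamma(\beta)}\int_0^\infty s^{\beta-1}e^{-s(1+|x|^2)}ds,
\]
and use
\[
\iint\frac{e^{-s|x|^2-t|y|^2}}{|x-y|^\alpha}\,dx\,dy=\pi^d\,\frac{\Gamma(\frac{d-\alpha}2)}{\Gamma(\frac d2)}\,(st)^{(\alpha-d)/2}(s+t)^{-\alpha/2}.
\]
In the variables $s+t$ and $s/(s+t)$, the remaining integral is the product of a gamma and a beta integral. We obtain
\[
c_2(J^\beta)=|\Sp|\,2^{d-2\alpha}\pi^{d/2}\frac{\Gamma(\frac d2-\alpha)}{\Gamma(d-\alpha)},\qquad
c_3(J^\beta)=|\Sp|\,2^{2d-3\alpha}\pi^d\frac{\Gamma(\frac{d-\alpha}2)^3\,\Gamma(d-\frac{3\alpha}2)}{\Gamma(\frac d2)\,\Gamma(d-\alpha)^3}.
\]
Since $\kappa_3^*=\sqrt8\,c_3(J^\beta)/c_2(J^\beta)^{3/2}$, formula (\ref{skew}) follows. \qed

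\end{document}
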